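# On averaged stochastic gradient descent for the perceptron, and when one epoch is optimal

Claude

*Autonomous unpublished manuscript*

**Significance.** The noise of stochastic gradient descent keeps a classifier wandering around the true decision boundary, which slows learning. We show in a solvable model that this wandering also measures where the boundary is. When data thin out fast enough near the boundary, averaging the weights over a single epoch gives the best worst-case error rate that any method can achieve, with no tuning.

**Abstract.** We study one epoch of stochastic gradient descent (SGD) on the hinge loss for a teacher-student perceptron with $P$ noiseless examples. The dimension, the positive margin and the temperature $T=\eta/B$ are fixed, where $\eta$ is the learning rate and $B$ the batch size. The data density is the power $\chi>0$ of the distance to the decision boundary, times an unknown light-tailed Lipschitz factor that is positive near the origin. For every $B\ll B^*=P^{1/(1+\chi)}$, we prove that the average of the second half of the trajectory has test error of exact order

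$$\frac1P\left(\frac{\max(B,B^\dagger)}{B^*}\right)^{(\chi^2-1)/2},\qquad B^\dagger=P^{1/(3+\chi)} .$$

Thus *(i)* below the new critical batch size $B^\dagger$, averaging squares the error of the last iterate, and *(ii)* above it, larger batches help if $\chi<1$ and hurt if $\chi>1$. Moreover, *(iii)* for $\chi>1$ the small-batch rate $P^{-2(1+\chi)/(3+\chi)}$ is minimax optimal among all learning rules. It is polynomially faster than that of the maximum-margin classifier, and SGD reaches it without knowing $\chi$.

---

At a constant learning rate, SGD keeps the weights fluctuating by an amount set by the temperature. Sclocchi and Wyart [1] worked out the consequences for a perceptron whose data density vanishes as the power $\chi$ of the distance to the decision boundary. Let $\gamma=1/(1+\chi)$. In their scaling analysis, batches smaller than $B^*=P^\gamma$ need about $P^{2\gamma}$ epochs to fit the data, and end with a test error of order $1/P$.

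They also noticed one way to do better. For $\chi>1$, a single large step on a very large batch has error well below $1/P$. However, that step points along the mean of $y\mathbf x$, which is the teacher direction only because their data are symmetric.

This suggests three questions. *(i)* Does the noisy trajectory of small-batch SGD locate the teacher better than its last point does? *(ii)* How does the answer depend on the batch size? *(iii)* Without symmetry, how far below $1/P$ can any learning rule go?

We answer them for one epoch of SGD, as $P\to\infty$ at fixed dimension, temperature and margin. We allow any $\chi>0$, and replace the Gaussian factor of [1] by a general Lipschitz one (Eq. 1).

*Small batches.* For $B\le B^\dagger=P^{1/(3+\chi)}$, the last iterate has error of order $P^{-(1+\chi)/(3+\chi)}$. The error of the averaged weights is of the order of its square, which answers *(i)*.

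*Intermediate batches.* For $B^\dagger\ll B\ll B^*$, the first step fixes the norm of the weights. The error of the average then varies as $B^{(\chi^2-1)/2}$, which answers *(ii)*.

*Optimality.* For $\chi>1$, no learning rule has a better worst-case rate than averaged small-batch SGD, which answers *(iii)*. The maximum-margin classifier, by contrast, has error at least of order $1/P$ on every task in the class.

### Related Works

*Online learning curves.* The exponent $\chi$ was introduced in [3] and applied to SGD in [1, 2]. Our exponent for the last iterate at small batch is the one obtained in [1] from a high-dimensional stochastic differential equation. For Gaussian data it reduces to the classical $1/3$ [4]. Kühn, Thelge and Rosenow [5] recently found the same exponent for softmax classification, and showed that annealing moves it toward $1/2$. These exponents concern the last iterate.

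*Averaging.* Iterate averaging is due to Ruppert and to Polyak and Juditsky [6], and was applied to the perceptron by Freund and Schapire [7]. Guarantees that pass through the number of mistakes or the surrogate loss [7, 8] contain a term of order at least $1/P$, so they cannot give our rates for $\chi>1$. For strongly convex losses, constant-step averaging generally leaves a nonvanishing bias [9]. Here the bias vanishes because the weights grow. Our use of a Poisson equation follows a standard method [9, 10].

*Rates beyond $1/P$.* Such rates are known for plug-in classifiers [11] and for kernel least-squares SGD [12], under assumptions on the regression function. Closer to our mechanism is Hall's estimator of the endpoint of a distribution [13], extended to support curves in [14]. It improves on the extreme observations by using a suitably chosen, growing number of them. The balance of bias and variance behind our minimax exponent is the one in that literature. Our contribution is to prove that untuned SGD strikes this balance by itself, and to determine how the batch size shifts it.

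## 1. Averaging at Fixed Temperature

### A. Perceptron Model

Fix $d\ge2$, $\chi>0$ and $L\ge1$. A *task* consists of a unit teacher $\mathbf w^*$, labels $y=\mathrm{sign}(\mathbf w^*\cdot\mathbf x)$, and a probability density $p(\mathbf x)=|\mathbf w^*\cdot\mathbf x|^\chi g(\mathbf x)$ on $\mathbb R^d$. It belongs to the class $\mathcal P(\chi,L)$ if $g\ge 0$ is Lipschitz and

$$g+|\nabla g|\le Le^{-|\mathbf x|^2/L}\ \text{ a.e.},\qquad g\ge 1/L\ \text{ for }|\mathbf x|\le1/L. \tag{1}$$

The model of [1] is $g\propto e^{-|\mathbf x|^2/2}$. A Gaussian factor with any mean and any nondegenerate covariance is allowed when $L$ is large enough.

The student is $\mathbf w\cdot\mathbf x/\sqrt d$, trained on the hinge loss with margin $\kappa>0$ from $\mathbf w^0=0$. We split $P$ independent examples into $S=\lfloor P/B\rfloor$ disjoint batches and use each batch once:

$$\mathbf w^{s+1}=\mathbf w^s+\frac\eta B\sum_{i\in\text{batch }s}\mathbf 1\Big\{\frac{y_i\,\mathbf w^s\cdot\mathbf x_i}{\sqrt d}<\kappa\Big\}\frac{y_i\mathbf x_i}{\sqrt d}.$$

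The averaged student $\bar{\mathbf w}$ is the mean of $\mathbf w^s$ over $S/2\le s<S$. The test error $\epsilon$ is the probability of misclassifying a fresh example.

Rotate coordinates so that $\mathbf w^*=\mathbf e_1$. Write $z=y\mathbf x=(a,\zeta)$ and $W=\sqrt d\,\mathbf w/T=(u,v)$, where $a$ and $u$ are the components along the teacher. The dynamics becomes

$$W_{s+1}=W_s+\sum_{i\in\text{batch }s}z_i\,\mathbf 1\{W_s\cdot z_i<K\},\qquad K=\kappa d/T. \tag{2}$$

An example with $W\cdot z<K$ is called *unfitted*.

### B. Test Error of the Average

For random $X_P\ge0$, we write $X_P\lesssim x_P$ if $\lim_{A\to\infty}\limsup_P\Pr(X_P>Ax_P)=0$. We define $\gtrsim$ analogously, and $\asymp$ means both.

**Theorem 1.** *Fix $d\ge2$, $\chi>0$, $L$, $\kappa>0$ and $T>0$. Let $B=B(P)\ge1$ satisfy $B/B^*\to0$, and put $U=\max(B,B^\dagger)$. For every task in $\mathcal P(\chi,L)$,*

$$\epsilon(\mathbf w^S)\asymp U^{-(1+\chi)},\qquad \epsilon(\bar{\mathbf w})\asymp\frac1P\Big(\frac U{B^*}\Big)^{(\chi^2-1)/2}. \tag{3}$$

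*The upper bounds hold uniformly over the class.*

The proof is in SI Appendices 1–4.

### C. Origin of the Exponents

The following heuristic explains Eq. 3 and is not used in the proofs.

As in [1], the orthogonal component $v$ stays of order one. Unfitted examples therefore lie in a layer of width $1/u$ around the boundary. They form a fraction $u^{-1-\chi}$ of the data, and each raises $u$ by about $1/u$. Over one epoch this gives $u^{3+\chi}\sim P$, unless the first step, of size $B$, is already larger. Hence $u\sim U$, and the second half of training contains about $M=PU^{-1-\chi}$ updates.

Within a thin layer, the two classes have nearly the same distribution of $\mathbf x_\perp$. So $\zeta=y\mathbf x_\perp$ is symmetric up to a relative error $1/U$, even when the data are not symmetric. Since $v$ decorrelates after a bounded number of updates, the angle between $\bar{\mathbf w}$ and the teacher is

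$$\frac{|\bar v|}{\bar u}\sim\underbrace{\frac1{U\sqrt M}}_{\text{fluctuation}}+\underbrace{\frac1{U^2}}_{\text{bias}}. \tag{4}$$

The two terms balance when $M\sim U^2$. Small-batch SGD enforces this very relation, because each update raises $u^2$ by an amount of order one. The growth of the weights thus selects the layer width at which bias and fluctuation match.

## 2. A Second Critical Batch Size

Theorem 1 separates two regimes below $B^*$:

| | $B\le B^\dagger$ | $B^\dagger\le B\ll B^*$ |
|---|---|---|
| last iterate | $P^{-(1+\chi)/(3+\chi)}$ | $B^{-(1+\chi)}$ |
| average | $P^{-2(1+\chi)/(3+\chi)}$ | $P^{-1}(B/B^*)^{(\chi^2-1)/2}$ |

Above $B^\dagger$, a larger batch narrows the layer, which always improves the last iterate. It also leaves fewer updates to average over.

For $\chi<1$ the first effect wins. By taking $B$ close to $B^*$, the error of the average comes within any diverging factor of $1/P$. At $\chi=1$, the error is of order $1/P$ for all $B\ll B^*$.

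For $\chi>1$ the second effect wins. At equal temperature and with the same data, the last iterate and the average then respond to the batch size in opposite directions. The advantage of the average over $1/P$ disappears as $B$ approaches $B^*$.

## 3. Comparison with Other Learning Rules

### A. Minimax Optimality

**Theorem 2.** *Fix $d\ge2$, $\chi>0$ and a sufficiently large $L\ge L_0(d,\chi)$. Let*

$$\epsilon_P^*=\begin{cases}P^{-1},&\chi<1,\\ (P\log P)^{-1},&\chi=1,\\ P^{-2(1+\chi)/(3+\chi)},&\chi>1.\end{cases}$$

*There is $c>0$ such that, for large $P$ and any learning rule, some task in $\mathcal P(\chi,L)$ has $\Pr(\epsilon\ge c\,\epsilon_P^*)\ge1/3$. The rule may be randomized, may output a nonlinear classifier, and may know $\chi$ and $L$.*

For $\chi>1$ this matches Theorem 1. One epoch of averaged SGD is therefore minimax rate optimal for every $B\le B^\dagger$, at every fixed temperature and positive margin. In particular, $B=1$ with any constant learning rate is optimal for all $\chi>1$ at once.

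### B. Maximum Margin and the First Step

On separable data, gradient descent on the logistic loss converges in direction to the maximum-margin classifier [15]. That classifier cannot achieve these rates.

**Proposition 3.** *For every task in $\mathcal P(\chi,L)$, the maximum-margin classifier through the origin has $\epsilon\gtrsim1/P$. If $\chi>1$, then under the assumptions of Theorem 1, $\bar{\mathbf w}$ also classifies all $P$ examples correctly with probability tending to one.*

For example, at $\chi=4$ and small batch, the last iterate has error of order $P^{-5/7}$. Maximum margin does no better than $P^{-1}$, while the average achieves $P^{-10/7}$. Theorem 2 and Proposition 3 are proved in SI Appendix 5.

The large first step of [1] is not even consistent over the class. Take $g\propto\exp(-x_1^2/2-|\mathbf x_\perp-x_1\mathbf m|^2/2)$ with $\mathbf m\ne0$. Then $\mathbb E[y\mathbf x]$ is parallel to $(1,\mathbf m)$, so the error after that step tends to a positive constant as $B\to\infty$.

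## 4. Conclusion

In the perceptron, the growth of the weights that makes the last iterate slow also sets the width of the layer from which SGD learns. For $\chi>1$ that width is statistically optimal, and averaging recovers the information the layer contains. A first step larger than $B^\dagger$ makes the layer too thin.

Our results concern one epoch, noiseless labels and a positive margin. The dimension is fixed, and we do not track how the constants depend on it. Optimality refers to the Lipschitz class, and smoother classes may allow faster methods. We leave open the joint limit of large $d$ and $P$, the effect of further epochs, and whether deep networks display the scale $B^\dagger$.

---

# SI Appendix

Constants $c,C>0$ depend only on $d,\chi,L,K$ and on fixed moment orders, unless stated otherwise. Between deterministic quantities, $\asymp$ means equality up to such constants. We always take $P$ large.

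The chain $W_s=(u_s,v_s)$ of Eq. 2 is Markov, and $u_s$ is nondecreasing. We write $\Delta$ for a one-step increment and $\mathbb E_W$ for expectation given the current state.

The vector $z=(a,\zeta)$ has density $a^\chi G(a,\zeta)$ on $a>0$, where $G(z)=g(z)+g(-z)$. The function $G(0,\cdot)$ is even, and Eq. 1 gives

$$G\le2Le^{-|z|^2/L},\quad |G(a,\zeta)-G(0,\zeta)|\le2La\,e^{-|\zeta|^2/L},\quad G\ge2/L\ \text{ for }|z|\le1/L. \tag{S1}$$

Put $\mu=BU^{-1-\chi}$ and $M=PU^{-1-\chi}=(B^*/U)^{1+\chi}$. The assumptions of Theorem 1 give

$$U,M\to\infty,\qquad M\le U^2,\qquad\mu\le U^{-\chi},\qquad M/2\le\mu S\le M. \tag{S2}$$

## 1. Estimates for one step

Let $\rho=1+|v|$ and $h=\min(1,\rho/u)$, with $h=1$ when $u=0$. Let $I=\mathbf 1\{W\cdot z<K\}$ and $n=\mathbb E_WI$.

**Lemma 1.** *For every state and all fixed $j,k\ge0$,*

$$\mathbb E_W[a^j(1+|\zeta|)^kI]\asymp h^{1+\chi+j},\qquad \mathbb E_W[(v\cdot\zeta)I]\le n(C-c\rho).$$

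*If $u>0$, then $\epsilon(W)\asymp\min(1,|v|/u)^{1+\chi}$.*

*Proof.* If $I=1$, then $a\le C\rho(1+|\zeta|)/u$. Integrating the first bound in Eq. S1 gives the upper estimate.

Let $\hat v=v/|v|$, or any unit vector if $v=0$. Consider the set

$$a<\min\big(K,\tfrac1{4L}\big)h,\qquad|\zeta|\le\tfrac1{2L},\qquad\hat v\cdot\zeta\le-\tfrac1{4L}.$$

On it $I=1$ and $G\ge2/L$, which gives the lower estimate. The set has probability at least $cn$, and $v\cdot\zeta\le-|v|/(4L)$ there. Since $v\cdot\zeta<K$ whenever $I=1$, the second claim follows. For the test error, repeat both estimates with the event $W\cdot z\le0$, replacing $\rho$ by $|v|$. ∎

Let $b=Bn\asymp Bh^{1+\chi}$ be the mean number of unfitted examples in a batch, and let $\psi=\mathbb E_W\Delta u\asymp bh$. Lemma 1 gives

$$b\le\frac{CB\rho}u,\qquad\psi\le\frac{Cb\rho}u,\qquad b\le C(1+u)\psi,\qquad b^2+\mathbb E_W(\Delta u)^2\le CB\psi. \tag{S3}$$

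Expanding $(\sum_i|z_i|I_i)^k$ gives $\mathbb E_W|\Delta W|^k\le C(b+b^k)$ for integers $k\ge1$. For even $q\ge2$, Taylor's formula gives

$$\Delta|v|^q\le q|v|^{q-2}v\cdot\Delta v+C\big(|v|^{q-2}|\Delta v|^2+|\Delta v|^q\big).$$

Taking expectations,

$$\mathbb E_W\Delta|v|^q\le b(C-c\rho^{q-1})+C(b^2\rho^{q-2}+b^q). \tag{S4}$$

## 2. The transient

Let $\mathcal R_A=\{\rho\le A,\ U/A\le u\le AU\}$.

**Lemma 2.** *For each $\delta>0$ there is $A$ such that, for large $P$, the chain visits $\mathcal R_A$ by step $S/2$ with probability at least $1-\delta$.*

*Proof.* Let $\sigma(\ell)=\min\{s:u_s>\ell\}$ and $x_s=\mathbb Eu_{s\wedge\sigma(\ell)}$. The overshoot above $\ell$ is at most the square root of the sum of the squared increments. By Eq. S3, $x_s\le\ell+(CBx_s)^{1/2}$. Hence

$$\mathbb E\sum_{s<\sigma(\ell)}\psi_s\le C(\ell+B). \tag{S5}$$

*Growth of $u$.* Fix a small $\alpha\in(0,1)$ and let $\sigma_1=\sigma(\alpha U)$. Before $\sigma_1$ we have $\psi\ge cBU^{-2-\chi}$, so $\sigma_1$ is finite. There are two cases.

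- If $B<\sqrt\alpha\,U$, then $U=B^\dagger$, and Eq. S5 gives $\mathbb E\sigma_1\le C\sqrt\alpha\,S$.
- If $B\ge\sqrt\alpha\,U$, recall that the whole first batch is unfitted. The event $u_1\le\alpha U$ forces half of it to have $a\le2\sqrt\alpha$. By Markov's inequality this has probability at most $C\sqrt\alpha$.

In both cases $\Pr(\sigma_1>S/4)\le C\sqrt\alpha$. Before $\sigma_1$, Eqs. S3 and S4 give $\mathbb E_W\Delta|v|^2\le CU\psi$. So Eq. S5 also yields

$$\mathbb Eu_{\sigma_1}\le CU,\qquad\mathbb E|v_{\sigma_1}|^2\le CU^2.$$

*Descent of $v$.* By Eq. S4 there is a constant $R$ such that $\mathbb E_W\Delta|v|^2\le-2c_0b\rho+C_0b^2$ whenever $\rho>R$. Call a state *rough* if $C_0b>c_0\rho$. For $\rho>R$, Eq. S3 gives

$$\mathbb E_W\Delta|v|^2\le-c_0b\rho+CB\psi\,\mathbf 1_{\rm rough}. \tag{S6}$$

Rough states have $u\le CB$ by Eq. S3. Thus Eq. S5 gives

$$\mathbb E\sum_sB\psi_s\mathbf 1_{\rm rough}\le CU^2. \tag{S7}$$

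Let $\sigma_2$ be the first $s\ge\sigma_1$ with $\rho_s\le R$. Optional stopping in Eq. S6, with Eq. S7, gives

$$\mathbb E\sum_{\sigma_1\le s<\sigma_2}b_s\rho_s\le CU^2,\qquad\Pr\Big(\sup_{\sigma_1\le s\le\sigma_2}\rho_s>AU\Big)\le\frac C{A^2}.$$

After $\sigma_1$ we have $\psi\le Cb\rho/(\alpha U)$. The first bound therefore implies $\mathbb E\sup_{s\le\sigma_2}u_s\le CU/\alpha$.

*Duration of the descent.* Let $\sigma_3$ be the first $s\ge\sigma_1$ with $\rho_s\le R$ or $\max(u_s,\rho_s)>AU$. Between $\sigma_1$ and $\sigma_3$ we have $b\ge c_A\mu\rho^{1+\chi}$. A rough state in this interval satisfies $\rho\le CB(\rho/u)^{1+\chi}$. Since $\chi>0$, it has $\rho\ge c_\alpha U$.

The function $\Phi(r)=-(1+r)^{-\chi/2}$ is bounded, increasing and concave, with $\Phi'(|v|^2)\asymp\rho^{-2-\chi}$. By concavity and Eq. S6,

$$\mathbb E_W\Delta\Phi(|v|^2)\le-c_A\mu+C_\alpha U^{-2}B\psi\,\mathbf 1_{\rm rough}.$$

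Summing and using Eq. S7 gives $\mathbb E(\sigma_3-\sigma_1)\le C_{\alpha,A}/\mu=o(S)$.

Choose $\alpha$ small, then $A\ge\max(R,1/\alpha)$ large, then $P$ large. With probability at least $1-\delta$, we have $\sigma_2=\sigma_3\le S/2$ and $W_{\sigma_2}\in\mathcal R_A$. ∎

## 3. The limiting process for the orthogonal weights

Replacing $G(a,\zeta)$ by $G(0,\zeta)$ and integrating over $a$ leads to the jump measure and generator

$$\nu_v(d\zeta)=\frac{(K-v\cdot\zeta)_+^{1+\chi}}{1+\chi}\,G(0,\zeta)\,d\zeta,\qquad\mathcal L\phi(v)=\int[\phi(v+\zeta)-\phi(v)]\,\nu_v(d\zeta).$$

Let $\lambda(v)$ be the mass of $\nu_v$. Since $G(0,\cdot)$ is even, $\mathcal L$ commutes with the reflection $v\mapsto-v$.

**Lemma 3.** *There is a symmetric probability density $\pi$, with all moments finite, with the following property. If $|f|\le\rho^k$ and $\pi f=0$, then $\mathcal LF=-f$ has a solution with $|F|\le C\rho^{k+1}$. This solution is odd if $f$ is odd.*

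We use Harris' theorem in the following form [16]. Suppose that a Markov kernel satisfies $QV\le\varrho_0V+C_0$, with $V\ge1$ and $\varrho_0<1$. Suppose also that $Q(v,\cdot)$ dominates a fixed measure of mass $\alpha_0>0$ whenever $V(v)\le R_0$, for some $R_0>2C_0/(1-\varrho_0)$. Then $Q$ has a unique invariant law $\pi_Q$, and $|Q^j\phi-\pi_Q\phi|\le C\varrho^jV$ whenever $|\phi|\le V$. The constants $C$ and $\varrho<1$ depend only on $\varrho_0,C_0,R_0,\alpha_0$.

*Proof.* Let $Q$ be the kernel with jump law $\nu_v/\lambda(v)$. As in Lemma 1, $\lambda\asymp\rho^{1+\chi}$, and $v\cdot\zeta$ has mean at most $C-c\rho$ under the jump law. That law has density at most $Ce^{-|\zeta|^2/(2L)}$.

The increment $|v+\zeta|-|v|$ is at most $\hat v\cdot\zeta+|\zeta|^2/(2|v|)$, so its mean is at most $-c$ for large $|v|$. Its absolute value is at most $|\zeta|$. Expanding the exponential shows that $V=e^{\beta|v|}$ satisfies $QV\le\varrho_0V+C_0$ for a small constant $\beta>0$. Every power of $Q$ then satisfies the same inequality, with $C_0/(1-\varrho_0)$ in place of $C_0$.

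For $|v|\le R$, the jump density is bounded below on $|\zeta|\le\min(1/L,K/(2R))$. Follow a chain of small balls along the segment from $v$ to $0$. This shows that, on any given sublevel set of $V$, some power $Q^m$ dominates a multiple of Lebesgue measure near $0$. Harris' theorem applies to $Q^m$, and its conclusion extends to $Q$.

The law $\pi_Q$ has a density, and it is symmetric by uniqueness. Set $\pi\propto\pi_Q/\lambda$ and $F=\sum_{j\ge0}Q^j(f/\lambda)$. Then $\mathcal LF=\lambda(Q-1)F=-f$. The $j$th term of the series is bounded both by $C(\rho+j)^k$ and by $C\varrho^je^{\beta|v|}$. Use the first bound for $j\le C\rho$ and the second for larger $j$. Each term is odd when $f$ is odd. ∎

## 4. Averages along the trajectory

Fix $A'>A>1$. In parts A–C, the chain starts from a deterministic state in $\mathcal R_A$ and runs for $N\le S$ steps. Let

$$\tau=\min\{s:\rho_s>U^{\chi/(2+2\chi)}\ \text{ or }\ u_s>A'U\},\qquad t=Bu^{-1-\chi}.$$

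Constants may now depend on $A$ and $A'$, but those written $C_A$ do not depend on $A'$. Before $\tau$,

$$t\asymp\mu,\qquad c\mu\rho^{1+\chi}\le b\le C_A\mu\rho^{1+\chi}\le1. \tag{S8}$$

### A. Stability

**Lemma 4.**

*(a) $\mathbb E(u_{\tau\wedge N}-u_0)\le C_A(1+\mu N)/U$, and*

$$\Pr(\tau\le N)\le\frac{C_A(1+\mu N)}{(A'-A)U^2}+o(1).$$

*(b) For each fixed $q$, $\sup_s\mathbb E[\rho_s^q;\,s<\tau]\le C$.*

*(c) For $r>0$, $\Pr(|v_N|\le r,\ N<\tau)\le e^{-c\mu N}+Cr^{d-1}$.*

*Proof.* Before $\tau$, Eqs. S4 and S8 give $\mathbb E_W\Delta|v|^q\le C_A\mu-cb\rho^{q-1}$ for even $q$, with $c$ independent of $A'$. Therefore

$$\mathbb E|v_{\tau\wedge N}|^q+\mathbb E\sum_{s<\tau\wedge N}b_s\rho_s^{q-1}\le C_A(1+\mu N)\le 2C_AU^2.$$

Taking $q$ large shows that exit through $\rho$ has probability $o(1)$. Taking $q=2$ and using $\psi\le Cb\rho/u$ bounds the growth of $u$. Markov's inequality completes (a).

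For (b), note that $b\rho^{q-1}\ge c\mu|v|^q$. So $x_s=\mathbb E[|v_s|^q;s<\tau]$ satisfies $x_{s+1}\le(1-c\mu)x_s+C\mu$.

For (c), a batch contains an unfitted example with probability between $b/2$ and $b$. Given that an example is unfitted, its $\zeta$ has density at most $C$. The same bound holds for $\Delta v$ given any nonempty set of unfitted indices. By (b), $x_s=\Pr(|v_s|\le r,s<\tau)$ satisfies $x_{s+1}\le(1-c\mu)x_s+C\mu r^{d-1}$. ∎

### B. Martingale decomposition

**Lemma 5.** *Let $f$ have polynomial growth and $\pi f=0$, and let $0\le s_0<N$. On $\{\tau>N\}$ we can write $\sum_{s=s_0}^{N-1}f(v_s)=X+Y$, where*

$$\mathbb EX^2\le\frac{CN}\mu,\qquad\mathbb E[|Y|;\tau>N]\le C\Big(\frac1\mu+\frac NU+N\mu\Big).$$

*If $f$ is odd, the term $N\mu$ can be omitted. The constants depend on $f$ only through its growth bound.*

*Proof.* Write $O_\rho(x)$ for a quantity bounded before $\tau$ by $Cx\rho^k$, for some fixed $k$.

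*Expansion of one step.* Let $m_W$ be the law of $\zeta$ restricted to $\{I=1\}$. Put $D=m_W-n\delta_0$ and $D_v=\nu_v-\lambda(v)\delta_0$. The law of $\Delta v$ is

$$(\delta_0+D)^{*B}=\sum_{j\ge0}c_j(BD)^{*j},\qquad c_j=\binom BjB^{-j}\le\frac1{j!}.$$

The norm $\|D\|=\int(1+|\zeta|)^k\,|D|(d\zeta)$ is submultiplicative under convolution. By Eq. S1,

$$\|BD\|+\|tD_v\|\le Cb,\qquad\|BD-tD_v\|\le CB(\rho/u)^{2+\chi}=O_\rho(\mu/U).$$

Let $J=\lceil1/\chi\rceil$, so that $\mu^J\le1/U$. The terms with $j>J$ have total norm at most $Cb^{J+1}=O_\rho(\mu/U)$. In the other terms, replace $BD$ by $tD_v$ one factor at a time. For $\phi$ of polynomial growth this gives

$$\mathbb E_W\Delta\phi(v)=\sum_{j=1}^Jc_jt^j\mathcal L_j\phi(v)+O_\rho(\mu/U), \tag{S9}$$

where $\mathcal L_j\phi(v)=\int\phi(v+\zeta)D_v^{*j}(d\zeta)$. Here $c_1=1$ and $\mathcal L_1=\mathcal L$. Each $\mathcal L_j$ preserves oddness and polynomial growth.

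*The corrector.* Suppose that $f$ is odd. Odd functions have $\pi$-mean zero. Lemma 3 therefore defines, recursively, odd functions of polynomial growth with

$$\mathcal LF_0=-f,\qquad\mathcal LF_i=-\sum_{j=2}^{i+1}c_j\mathcal L_jF_{i+1-j}\quad(1\le i<J).$$

Set $H(u,v)=\sum_{i<J}t^{i-1}F_i(v)$ and apply Eq. S9 with $u$ held fixed. The coefficient of $t^0$ is $-f$, and those of $t,\dots,t^{J-1}$ vanish. The remaining terms are $O_\rho(1/U)$.

The change of $u$ alters $H$ by at most

$$C(\mu U)^{-1}\rho^k\,\Delta u\,(1+|\Delta W|)^k \tag{S10}$$

for some $k$. Since $\mathbb E_W|\Delta W|^j\le Cb$ for each fixed $j\ge1$, its mean is $O_\rho(1/U)$. Moreover, $\Delta H=0$ unless the batch contains an unfitted example, and always $|\Delta H|\le C\mu^{-1}\rho^k(1+|\Delta W|)^k$ after enlarging $k$. Thus

$$\mathbb E_W\Delta H=-f(v)+O_\rho(1/U),\qquad\mathbb E_W|\Delta H|^j=O_\rho(\mu^{1-j})\quad(j=2,4). \tag{S11}$$

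If $f$ is not odd, take $H=F_0/t$. Then Eq. S11 holds with $1/U+\mu$ in place of $1/U$.

Finally, let

$$X=\sum_{s=s_0}^{N-1}\mathbf 1\{s<\tau\}\big(\Delta H_s-\mathbb E_{W_s}\Delta H\big).$$

On $\{\tau>N\}$, $Y$ equals $H(W_{s_0})-H(W_N)$ plus the sum of the errors in Eq. S11. Since $H=O_\rho(1/\mu)$, Lemma 4(b) gives both bounds. ∎

### C. Gaussian fluctuations

**Lemma 6.** *Fix a task and let $f(v)$ be the first coordinate of $v$. There is $\Sigma>0$ such that, if $\mu N\to\infty$ and $\mu N=o(U^2)$, then for any sequence of initial states in $\mathcal R_A$,*

$$\sqrt{t_0/N}\,\sum_{s<N}f(v_s)\Rightarrow\mathcal N(0,\Sigma).$$

*Proof.* Take $A'=2A$. By Lemma 4(a), $\Pr(\tau\le N)\to0$, and $t_s/t_0\to1$ in probability uniformly over $s\le N$. In Lemma 5, $1/\mu+N/U=o(\sqrt{N/\mu})$, so $Y$ is negligible.

Let $\Gamma(v)=\int[F_0(v+\zeta)-F_0(v)]^2\nu_v(d\zeta)$. Applying Eq. S9 to $\phi=(F_0-F_0(v))^2$ gives

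$$\mathbb E_W(\Delta F_0)^2=t\,\Gamma(v)+O_\rho\big(\mu(\mu+1/U)\big).$$

By the definition of $H$ and Eq. S10, $\mathbb E_W(t\Delta H-\Delta F_0)^2=O_\rho(\mu(\mu+1/U)^2)$. Together with Eq. S11, this yields

$$t\,\mathrm{Var}_W(\Delta H)=\Gamma(v)+O_\rho(\mu+1/U).$$

Lemma 5, applied to $\Gamma-\pi\Gamma$, shows that $N^{-1}\sum_{s<N}\Gamma(v_s)\to\Sigma:=\pi\Gamma$ in probability.

So the conditional variances of the increments of $\sqrt{t_0/N}\,X$ have a sum converging to $\Sigma$ in probability. By Eq. S11, the sum of their fourth moments is at most $C/(\mu N)\to0$. These two conditions imply convergence to $\mathcal N(0,\Sigma)$, by the martingale central limit theorem [17, Corollary 3.1].

Finally, Cauchy–Schwarz gives $f^2=(\mathcal LF_0)^2\le\lambda\Gamma$. Since $\pi$ is a density, $\Sigma>0$. ∎

### D. Proof of Theorem 1

*Upper bounds and the last iterate.* By Lemma 2, restart the chain at its first visit to $\mathcal R_A$, and let $N\ge S/2$ be the number of remaining steps. Since $\mu N\le U^2$, Lemma 4(a) makes $\Pr(\tau\le N)$ arbitrarily small for large $A'$. Hence $u_s\asymp U$ simultaneously for all $s\in[S/2,S]$.

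By Lemma 4(b), $\rho_s\lesssim1$ at any deterministic time in this interval. By Lemma 4(c), $|v_S|\gtrsim1$. Lemma 1 now gives $\epsilon(\mathbf w^S)\asymp U^{-1-\chi}$.

Apply Lemma 5 to each coordinate of $v$, which is an odd function. With Eq. S2,

$$|\bar v|\lesssim M^{-1/2}+M^{-1}+U^{-1}\le3M^{-1/2}.$$

All constants so far are uniform over $\mathcal P(\chi,L)$.

*Lower bound for the average.* It suffices to show that $\Pr(|\bar v|\le\delta_PM^{-1/2})\to0$ for every sequence $\delta_P\to0$. We may assume $\delta_P\ge M^{-1/2}$. Let $N=\lceil\delta_PS\rceil$. Then $\mu N\asymp\delta_PM$ tends to infinity and is $o(U^2)$.

By the preceding bounds, $W_{S-N}\in\mathcal R_A$ with probability arbitrarily close to one for large $A$. Condition on the trajectory up to that step. If $|\bar v|\le\delta_PM^{-1/2}$, the sum of the first coordinates of $v_s$ over $S-N\le s<S$ lies in a prescribed interval of length at most $2\delta_PS/\sqrt M$.

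By Lemma 6, this sum is asymptotically Gaussian, uniformly over $\mathcal R_A$. Its scale is $\sqrt{N/\mu}\asymp\sqrt{\delta_P}\,S/\sqrt M$, much larger than the interval. The probability therefore tends to zero.

We conclude that

$$\frac{|\bar v|}{\bar u}\asymp\frac1{U\sqrt M}=P^{-\gamma}\Big(\frac U{B^*}\Big)^{(\chi-1)/2}, \tag{S12}$$

and Lemma 1 turns this into Eq. 3. ∎

## 5. Lower bounds for other learning rules

### A. Proof of Theorem 2

We use Le Cam's two-point method [18]. Task 0 has teacher $\mathbf e_1$ and density $p_0=|x_1|^\chi g_0$, with $g_0\propto e^{-|\mathbf x|^2/2}$.

*The second task.* For small $h>0$, let $\theta=h^2$ and $\omega=\sqrt{1+x_2^2}$. Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that is zero on $[-1,1]$ and one outside $[-2,2]$. Define

$$\Lambda=1+\varphi\Big(\frac{x_1}{h\omega}\Big)\Big[\Big(1+\frac{\theta x_2}{x_1}\Big)^{-\chi}-1\Big],\qquad\tilde p_1=|x_1+\theta x_2|^\chi\Lambda g_0,$$

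with $\Lambda=1$ for $|x_1|\le h\omega$. Task 1 has teacher parallel to $\mathbf e_1+\theta\mathbf e_2$ and density $p_1\propto\tilde p_1$.

For $|x_1|\ge h\omega$, we have $|\theta x_2/x_1|\le h$ and $|\nabla(\theta x_2/x_1)|\le2$. The cutoff has gradient $O(1/h)$. Therefore $\Lambda=1+O(h)$ and $|\nabla\Lambda|\le C$. The mass of $\tilde p_1$ tends to one as $h\to0$. So both tasks lie in $\mathcal P(\chi,L)$ when $L\ge L_0(d,\chi)$.

*The tasks are hard to distinguish.* The region $|x_1|\le2\theta|x_2|$ has mass at most $C\theta^{1+\chi}$ under both densities. Outside it, the labels agree and $\tilde p_1/p_0=1+O(\theta|x_2/x_1|)$. For $|x_1|\ge2h\omega$, we have $\tilde p_1=p_0$ exactly.

Let $\mathcal H$ be the $L^2$ distance between the square roots of the two densities of $(\mathbf x,y)$. Normalizing $\tilde p_1$ at most doubles this distance, so

$$\mathcal H^2\le C\theta^{1+\chi}+C\theta^2\int_{\mathbb R}x_2^2e^{-x_2^2/2}\int_{2\theta|x_2|}^{2h\omega}x_1^{\chi-2}\,dx_1\,dx_2\le C\begin{cases}\theta^{1+\chi},&\chi<1,\\ \theta^2\log(1/\theta),&\chi=1,\\ \theta^{(3+\chi)/2},&\chi>1.\end{cases}$$

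Choose $\theta^{1+\chi}$ to be a small constant times $\epsilon_P^*$. The total variation distance between the laws of the two training sets is then at most $\sqrt P\,\mathcal H\le1/3$.

*No classifier suits both.* The labels disagree on the wedge between the two hyperplanes. The integral of $\min(p_0,p_1)$ over that wedge is at least $2c\theta^{1+\chi}$. The errors of any classifier on the two tasks thus satisfy $\epsilon_0+\epsilon_1\ge2c\theta^{1+\chi}$. Hence

$$\Pr\nolimits_0(\epsilon_0\ge c\theta^{1+\chi})+\Pr\nolimits_1(\epsilon_1\ge c\theta^{1+\chi})\ge1-\tfrac13,$$

and one of the two probabilities is at least $1/3$. ∎

### B. Proof of Proposition 3

The maximum-margin vector is a nonnegative combination of the examples $z_i$ that attain the smallest margin. It is therefore a positive multiple of some $(1,q)$.

Suppose that $|q|\le r=\delta P^{-\gamma}$ with $\delta\le1$, and let $i$ minimize $a_i$. There are two possibilities.

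- If only $i$ attains the smallest margin, then $q=\zeta_i/a_i$, so $|\zeta_i|\le ra_i$.
- Otherwise, some $j\ne i$ satisfies $0\le a_j-a_i\le r(|\zeta_i|+|\zeta_j|)$.

By Eq. S1, $\Pr(\min_ia_i>AP^{-\gamma})\le e^{-cA^{1+\chi}}$. Now restrict to indices with $a_i\le AP^{-\gamma}$. The expected number with $|\zeta_i|\le ra_i$ tends to zero. The expected number of pairs of the second kind is at most

$$C_AP^2\cdot P^{-\gamma(1+\chi)}\cdot rP^{-\gamma\chi}=C_A\delta.$$

Taking $A$ large and then $\delta$ small gives $|q|\gtrsim P^{-\gamma}$. Lemma 1 then gives $\epsilon\gtrsim1/P$.

For the second claim, let $\chi>1$ and fix $\delta>0$. By Eq. S12, $|\bar v|/\bar u\le\delta P^{-\gamma}$ with probability tending to one. On this event, a misclassified example must have $a_i\le\delta P^{-\gamma}|\zeta_i|$. The expected number of examples satisfying that inequality is at most $C\delta^{1+\chi}$, and $\delta$ is arbitrary. ∎
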